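# Hyper-reduction of Hamiltonian systems: state-dependent cubature and the cost of structure preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete empirical interpolation method (DEIM) evaluates only $m$ of the $n$ local nonlinearities in a reduced Hamiltonian model, but it destroys the Hamiltonian structure. Cubature keeps the structure, but may need $2km$ evaluations for a model of dimension $2k$. We determine when this loss can be avoided. We count local evaluations, not arithmetic, and consider deterministic schemes that return an approximate Hamiltonian and its gradient for arbitrary smooth nonlinearities. If such a scheme is exact whenever the forces lie in the DEIM space, then it is no cheaper than the best cubature rule, which has $\min\{n,2km\}$ nodes for generic bases. However, if the local energies lie within $\varepsilon$ of an $\ell$-dimensional space, then $3(2k+m+\ell+1)$ evaluations suffice. The resulting model is smooth and exactly Hamiltonian. For bounded second derivatives, its gradient error is at most twice the DEIM bound plus a term of order $\sqrt\varepsilon$, and this order is optimal below the cost of cubature. A second scheme, with an extra factor $O(\log^2 k)$ in the cost and a quasi-polynomial error constant, admits an a priori error bound for trajectories.

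## 1. Introduction

Discretized wave, lattice and particle models lead to Hamiltonian systems $\dot x=J_{2n}\nabla H(x)$ with

$$
H(x)=\frac12x^TMx+\sum_{i=1}^n h_i(\Pi_ix),\qquad J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
$$

Here, $M$ is symmetric, $\Pi_i$ extracts $b$ components of $x$, and the smooth functions $h_i:\mathbb R^b\to\mathbb R$ are called *elements*. The sine-Gordon and Vlasov models in [1] have $b=1$, and the Schrödinger model has $b=2$. Symplectic model reduction [2] takes a matrix $U\in\mathbb R^{2n\times2k}$ with $U^TJ_{2n}U=J_{2k}$ and produces the system

$$
\dot y=J_{2k}\nabla\tilde H(y),\qquad \tilde H(y)=\frac12y^TU^TMUy+\tilde h(y),\qquad \tilde h(y)=\sum_{i=1}^nh_i(U_iy), \tag{1}
$$

where $U_i=\Pi_iU$. This system still involves every element. *Hyper-reduction* approximates it by evaluating only a few of them.

The standard method is DEIM [3]. If the element forces are close to an $m$-dimensional space, it needs $m$ evaluations, but its output is in general not a gradient. A Hamiltonian variant of the same cost was given in [4]. Gao, Son and Stykel [1, Subsection 5.3.5] compared the two on the Vlasov equation. The Hamiltonian variant was less accurate, even in the energy. Their experiment raises the question studied here: can exact Hamiltonian structure be combined with both the accuracy and the sampling cost of DEIM?

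Accurate structure-preserving methods are available through *cubature*, which replaces $\tilde h$ by a weighted sum of selected elements [5, 6, 7]. Interpolation of the element energies [8] has this form. So does the gradient-preserving DEIM of Pagliantini and Vismara [9], which is also used in the recent work [10]. However, a cubature rule has to integrate the products of $m$ force modes with $2k$ basis vectors, and may therefore need $2km$ nodes. Rules that are updated in time [9] or switched between local subspaces [11] can be smaller, but switching rules changes the Hamiltonian.

In this paper, we answer the question with lower and upper bounds. Theorem 3.1 shows that, for every given pair of state and force bases, no adaptive or nonlinear Hamiltonian scheme has a DEIM-type error bound at lower cost than cubature. This barrier disappears if an $\ell$-dimensional space for the element *energies* is also available. Theorem 4.1 constructs a single smooth Hamiltonian from nonnegative, state-dependent weights, using $O(k+m+\ell)$ evaluations and no assumption on the bases. Its error bound contains the square root of the energy residual. We prove that neither the square root nor the state dependence of the samples can be removed in general. Theorem 4.4 gives a second scheme whose error grows only linearly away from the data, which yields estimates for trajectories.

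To our knowledge, these bounds are new. The lower bounds use the adversary principle of information-based complexity [12]. The first scheme starts from the construction of cubature rules by linear programming [7] and perturbs the costs at random, in the spirit of smoothed analysis [13]. The second adapts leverage scores computed from nested samples [14], $\varepsilon$-nets [15], and residual-dependent Levenberg–Marquardt damping [16].

Section 2 specifies the cost model and reviews DEIM and cubature. The lower bounds are proved in Section 3, and the two schemes are developed in Section 4. Section 5 contains applications and a discussion of the cost model. Section 6 concludes the paper.

**Notation.** We write $d=2k$ and $u=\max_i\|U_i\|$, where $\|\cdot\|$ is the Euclidean or spectral norm. Elements with $U_i=0$ contribute a constant and are assumed to have been deleted. For $v=(v_1,\dots,v_n)\in(\mathbb R^b)^n$, we set $\|v\|_\infty=\max_i\|v_i\|$ and denote by $A(v)\in\mathbb R^{n\times d}$ the matrix with rows $v_i^TU_i$. An index set used as a subscript selects rows. Further, $\mathbf 1$ is the vector of ones, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $\preceq$ is the semidefinite order, and $\mathrm D$ denotes the derivative.

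## 2. Hyper-reduction schemes

The element energies and forces at a reduced state $y$ are

$$
\phi(y)=\bigl(h_i(U_iy)\bigr)_{i=1}^n,\qquad f(y)=\bigl(\nabla h_i(U_iy)\bigr)_{i=1}^n .
$$

Thus $\tilde h=\mathbf 1^T\phi$ and $\mathrm D\phi=A(f)$. We are given a force space $\mathcal V\subset(\mathbb R^b)^n$ of dimension $m\ge1$ and an energy space $\mathcal E\subset\mathbb R^n$ of dimension $\ell\ge0$. In practice, both are computed from snapshots. The residuals are

$$
\varepsilon_V(y)=\min_{v\in\mathcal V}\|f(y)-v\|_\infty,\qquad \varepsilon_E(y)=\min_{a\in\mathcal E}\|\phi(y)-a\|_\infty .
$$

**Definition 2.1.** An *evaluation* returns the value, gradient and Hessian of one element $h_i$ at one point of $\mathbb R^b$. A *Hamiltonian scheme of cost $N$* is a deterministic procedure that, given $y$, makes at most $N$ evaluations and returns $\hat h(y)$ and $\nabla\hat h(y)$. For every choice of smooth elements, $\hat h$ must be a $C^1$ function on $\mathbb R^d$.

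Each evaluation may depend on the earlier answers. The procedure may depend in any way on $U$, $\mathcal V$, $\mathcal E$ and prescribed parameters, but it accesses the elements only through evaluations. Replacing $\tilde h$ by $\hat h$ in (1) gives an autonomous Hamiltonian system, whose Hamiltonian is denoted by $\hat H$.

### 2.1. Empirical interpolation

Among the functionals $v\mapsto\theta^Tv_i$ with $\|\theta\|=1$, choose $m$ whose determinant on a basis of $\mathcal V$ has maximal modulus. By Cramer's rule, the dual basis vectors satisfy $\|v\|_\infty\le1$. The interpolation projector $\mathcal I_V$ onto $\mathcal V$ therefore has norm at most $m$ and involves at most $m$ elements. In the same way, we obtain a projector $\mathcal I_E$ onto $\mathcal E$ of norm at most $\ell$ that involves $\ell$ elements. The interpolated force $v(y)=\mathcal I_Vf(y)$ satisfies

$$
\|f(y)-v(y)\|_\infty\le(m+1)\varepsilon_V(y). \tag{2}
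$$

DEIM replaces $\nabla\tilde h$ by $A(v)^T\mathbf 1$, and (2) gives

$$
\|A(v(y))^T\mathbf 1-\nabla\tilde h(y)\|\le nu\,(m+1)\varepsilon_V(y). \tag{3}
$$

### 2.2. Cubature

Write $\mathcal V=\{(V_ic)_{i=1}^n:c\in\mathbb R^m\}$ with $V_i\in\mathbb R^{b\times m}$, and let $C_i=U_i^TV_i$. If fixed weights satisfy $\sum_iw_iC_i=\sum_iC_i$, then $\hat h=\sum_iw_i\phi_i$ has the exact gradient whenever $\varepsilon_V(y)=0$. The least cost of such a rule is

$$
N_*=\min\Bigl\{|S|:\ \sum_{i=1}^nC_i\in\operatorname{span}\{C_i:i\in S\}\Bigr\}\le\min\{n,2km\}.
$$

**Lemma 2.2.** *Let $F$ be a polynomial map into $\mathbb R^R$ with $F(0)=0$ and linearly independent components. For almost all $(x_1,\dots,x_n)$, the sum $\sum_iF(x_i)$ is not a linear combination of fewer than $\min\{n,R\}$ of its terms.*

*Proof.* Fix $S$ with $|S|<\min\{n,R\}$, an index $j\notin S$, and all $x_i$ with $i\ne j$. Choose $z\neq0$ orthogonal to $F(x_i)$ for all $i\in S$. The polynomial $z^TF$ is not constant, so $z^T\sum_iF(x_i)=0$ holds only for a null set of $x_j$. Fubini's theorem completes the proof. ∎

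Applying the lemma to $(U_i,V_i)\mapsto U_i^TV_i$ shows that $N_*=\min\{n,2km\}$ for almost all blocks. Such blocks occur for symplectic $U$ when each element depends on one position and $n\ge2k$. Indeed, every $X\in\mathbb R^{n\times2k}$ of full column rank becomes symplectic after appending the lower block $\frac12X(X^TX)^{-1}J_{2k}$.

Table 1 summarizes the costs established in this paper.

*Table 1. Number of evaluations per state.*

| Structure | Residuals in the error bound | Sampled elements | Cost |
|---|---|---|---|
| none (DEIM) | $\varepsilon_V$ | fixed | at most $m$ |
| Hamiltonian | $\varepsilon_V$ | fixed or state-dependent | exactly $N_*$ |
| Hamiltonian | $\varepsilon_V$, $\varepsilon_E$ | fixed | at least $km$ for some bases with $b=2$ |
| Hamiltonian | $\varepsilon_V$, $\varepsilon_E$ | state-dependent | at most $3(2k+m+\ell+1)$ |

## 3. Lower bounds

We first show that cubature is optimal if accuracy is measured by the force residual alone.

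**Theorem 3.1.** *There is a constant $c_0>0$, depending only on the blocks $U_i$ and $V_i$, with the following property. Consider a Hamiltonian scheme of cost $N<N_*$ and any $L,\varepsilon>0$. Then there are smooth elements satisfying $|h_i|\le\varepsilon$ and $\|\nabla^2h_i\|\le L$ everywhere, and a state $y$, such that*

$$
\varepsilon_V(y)=0,\qquad \|\nabla\hat h(y)-\nabla\tilde h(y)\|\ge c_0\sqrt{L\varepsilon}.
$$

*Proof.* We construct finitely many inputs independently of the scheme. We then show that, after rescaling, the scheme confuses one of them with the zero input.

Choose $a\in\mathbb R^d$ with $U_ia\ne0$ for all $i$, and let

$$
\gamma(t)=ta+\delta(\sin t,\sin2t,\dots,\sin dt)^T .
$$

For small $\delta>0$, each function $t\mapsto(U_ia)^TU_i\gamma(t)$ is a diffeomorphism of $\mathbb R$. Hence the equation $(U_ia)^T(x-U_i\gamma(t))=0$ defines a smooth function $t=t_i(x)$ on $\mathbb R^b$. Moreover, the components of $\dot\gamma$ are linearly independent on every interval.

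Let $\mathcal S$ be the family of subsets of $\{1,\dots,n\}$ with fewer than $N_*$ members, and let $T=|\mathcal S|$. Inside each interval $(j/T,(j+1)/T)$, $0\le j<T$, fix $2N_*$ disjoint closed intervals of positive length. Let $\Delta$ be one of these intervals and let $S\in\mathcal S$. By the definition of $N_*$, there is a matrix $Z$ with

$$
\langle C_i,Z\rangle=0\quad(i\in S),\qquad \sum_{i=1}^n\langle C_i,Z\rangle=1 .
$$

By the independence of the components of $\dot\gamma$, there is a smooth function $c:\mathbb R\to\mathbb R^m$, supported in $\Delta$, with $\int\dot\gamma\,c^T\,\mathrm dt=Z$. Define

$$
h_i^{\Delta,S}(x)=\chi_i(x)\left[\int_{-\infty}^{t}\dot\gamma(s)^TC_ic(s)\,\mathrm ds+(V_ic(t))^T\bigl(x-U_i\gamma(t)\bigr)\right]_{t=t_i(x)},
$$

where $\chi_i$ is smooth, compactly supported and equal to one near $U_i\gamma([0,1])$. The partial derivative of the bracket with respect to $t$ vanishes at $x=U_i\gamma(t)$. Therefore, this input has the following properties.

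1. For $t\in[0,1]$, we have $\nabla h_i^{\Delta,S}(U_i\gamma(t))=V_ic(t)$, and hence $\varepsilon_V(\gamma(t))=0$.
2. For $t\in[0,1]$, the value $\tilde h(\gamma(t))$ is zero to the left of $\Delta$ and one to the right of $\Delta$.
3. For $i\in S$, the function $h_i^{\Delta,S}$ vanishes on the open set $\{x:t_i(x)\notin\Delta\}$.

Let $K_0$ bound the values and Hessians of these finitely many functions, and put $\sigma=\sqrt{\varepsilon/L}$. Run the scheme with zero elements at the $T+1$ states $\sigma\gamma(j/T)$. Two of the runs, with indices $j<j'$, evaluate the same set $S\in\mathcal S$ of elements. Together, they use fewer than $2N_*$ pairs $(i,x)$. Hence one of the fixed intervals $\Delta\subset(j/T,(j+1)/T)$ contains none of the numbers $t_i(x/\sigma)$.

The elements $h_i(x)=\varepsilon K_0^{-1}h_i^{\Delta,S}(x/\sigma)$ satisfy the required bounds. By property 3, they give the same answers as the zero elements in both runs. Thus the increment of $\hat h$ from $\sigma\gamma(j/T)$ to $\sigma\gamma(j'/T)$ is the same for the two inputs. By property 2, the increments of $\tilde h$ differ by $\varepsilon/K_0$. For one of the inputs, the increment of $\hat h-\tilde h$ therefore has modulus at least $\varepsilon/(2K_0)$.

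If $L_\gamma$ is the length of $\gamma|_{[0,1]}$, then at some point of the rescaled curve the gradient error is at least

$$
\frac{\varepsilon}{2K_0\sigma L_\gamma}=\frac{\sqrt{L\varepsilon}}{2K_0L_\gamma}.
$$

By property 1, the force residual vanishes there for either input. ∎

The theorem has two consequences. First, since $\varepsilon$ is arbitrary, no scheme of cost below $N_*$ satisfies (3), even with a larger constant and an additive tolerance. For elements with disjoint variables, this applies to the method of [4] as soon as $N_*>m$. Second, since $\varepsilon_E\le\varepsilon$, an energy residual of size $\varepsilon$ cannot guarantee an error $o(\sqrt\varepsilon)$ at such a cost.

Next, we show that an energy space need not help if the sampled elements are fixed.

**Proposition 3.2.** *Let $b=2$, $k\ge2$ and $n=km$. There are a symplectic matrix $U$ with orthonormal columns and an $m$-dimensional space $\mathcal V$ with the following property. If a Hamiltonian scheme never evaluates some element, then its gradient error is unbounded over the inputs with $\|\nabla^2h_i\|\le1$ and the states with $\phi(y)=0$ and $\varepsilon_V(y)=0$.*

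*Proof.* Index the elements by pairs $(a,j)$ with $1\le a\le k$ and $1\le j\le m$. Let each depend on one position and its momentum, and set

$$
U_{aj}y=m^{-1/2}(y_a,y_{k+a})^T,\qquad V_{aj}c=(c_j,0)^T .
$$

Then $U$ is symplectic and has orthonormal columns. By symmetry, assume that element $(1,1)$ is never evaluated. Take $h_{a1}(x)=x_1x_2$ for $a\ge2$, and $h_{aj}=0$ for $j\ge2$. This determines $\hat h$.

Let $y(s,t)$ have the entries $y_1=\sqrt m\,s$ and $y_{k+a}=\sqrt m\,t$ for $a\ge2$, and zeros elsewhere. For fixed $(s,t)$, complete the input by $h_{11}(x)=t(x_1-s)$. At $y(s,t)$, all energies vanish and the forces lie in $\mathcal V$. The derivatives of $\tilde h$ in the directions $\partial_sy$ and $\partial_ty$ are $t$ and $0$, respectively.

If the error were bounded, then $g(s,t)=\hat h(y(s,t))$ would satisfy $|\partial_sg-t|\le C$ and $|\partial_tg|\le C$ for some $C$. Integration around the square $[0,R]^2$ would give $R^2\le4CR$ for all $R>0$, which is impossible. ∎

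**Remark 3.3.** For almost all blocks, a bounded error at the states with $\varepsilon_V=\varepsilon_E=0$ requires at least $m/b$ evaluations. To see this, fix $y$ and consider $h_i(x)=(V_ic)^T(x-U_iy)$. Let $S$ be the set of elements evaluated for $c=0$. If $b|S|<m$, then some $c\ne0$ satisfies $V_ic=0$ for all $i\in S$. The argument of Lemma 2.2 gives $\sum_iC_ic\ne0$ for almost all blocks. The scheme cannot distinguish the multiples of $c$, although their gradients are unbounded.

## 4. State-dependent schemes

Consider weights $w_i(y)$ that depend on the state. The gradient of $\sum_iw_i\phi_i$ is

$$
\sum_iw_i\nabla\phi_i+\sum_i\phi_i\nabla w_i .
$$

At a given state, DEIM predicts the forces, so accuracy of the first sum imposes only $2k$ conditions on the weights. The second sum is small if the weights integrate $\mathcal E$ exactly at every state, which imposes $\ell$ more conditions. The difficulty is to choose sparse solutions of these conditions smoothly and with controlled derivatives.

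We use the following theorem of Warren [17]. For $R\ge D$ real polynomials of degree at most $g$ in $D$ variables, the number of sign vectors without zero entries is at most

$$
(4\mathrm e gR/D)^D. \tag{4}
$$

Both schemes have parameters $L,\tau>0$. The constructions do not use the symplecticity of $U$. After replacing $y,U_i,h_i,\tau$ by $uy,U_i/u,h_i/L,\tau/L$, we may therefore assume $u=L=1$ in the proofs. In this section, a dot denotes a directional derivative. For functions of the state, it is taken in a unit direction $\dot y$.

### 4.1. Cubature with smooth nonnegative weights

**Theorem 4.1.** *Let $D=2k+m+\ell+1$. For all $L,\tau>0$, there is a Hamiltonian scheme of cost $3D$ of the form*

$$
\hat h(y)=n\sum_{i=1}^nw_i(y)\phi_i(y),\qquad w_i(y)\ge0,\qquad \sum_{i=1}^nw_i(y)=1,
$$

*with smooth weights, such that $|\hat h(y)-\tilde h(y)|\le2n\varepsilon_E(y)$ for all $y$. Whenever $\|\nabla^2h_i(U_iy)\|\le L$ for all $i$,*

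$$
\|\nabla\hat h(y)-\nabla\tilde h(y)\|\le nu\Bigl(2(m+1)\varepsilon_V(y)+2\tau+3500D^4\,\frac{L\varepsilon_E(y)}{\tau}\Bigr). \tag{5}
$$

*In particular, for $\tau=40D^2\sqrt{L\varepsilon}$ and $\varepsilon_E(y)\le\varepsilon$, the error is at most*

$$
nu\bigl(2(m+1)\varepsilon_V(y)+170D^2\sqrt{L\varepsilon}\bigr).
$$

*Proof.* *Step 1: definition of the weights.* Apply Carathéodory's theorem to the matrices $C_i$ together with the rows of a basis matrix of $\mathcal E$. We obtain a set $I$ of $\nu\le dm+\ell+1$ indices and a positive probability vector $\mu\in\mathbb R^I$ such that

$$
A(v)_I^T\mu=\tfrac1nA(v)^T\mathbf 1\quad(v\in\mathcal V),\qquad a_I^T\mu=\tfrac1na^T\mathbf 1\quad(a\in\mathcal E). \tag{6}
$$

Let $\mathcal F$ be the restriction of $\mathcal E+\operatorname{span}\{\mathbf 1\}$ to $I$. Choose $P\subset I$ with $|P|\le\ell+1$ such that restriction to $P$ is injective on $\mathcal F$.

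For $i\in P$, let $\psi_i(t)=\ln(1+\mathrm e^t)$. For $i\in I\setminus P$, let $\psi_i$ be a smooth function that vanishes on $(-\infty,0]$, with $0\le\psi_i'\le1$ everywhere and $\psi_i'=1$ on $[1,\infty)$. Put $\Psi_i(t)=\int_{-\infty}^t\psi_i$, $R=400D^2$ and $\delta=1/(2R)$. A vector $\theta\in[0,1]^I$ will be fixed in Step 2.

For $v\in\mathcal V$, let $B=A(v)_I$ and minimize

$$
\sum_{i\in I}\Bigl[\delta\,\Psi_i\Bigl(\frac{z_i-\theta_i}{\delta}\Bigr)-\mu_iz_i\Bigr]+\frac{\tau^2}{2}\|\xi\|^2,\qquad z=a+B\xi, \tag{7}
$$

over $a\in\mathcal F$ and $\xi\in\mathbb R^d$. Each bracket tends to infinity as $|z_i|\to\infty$, so the objective is coercive. Its Hessian is positive definite by the choice of $P$. Hence the minimizer is unique and depends smoothly on $v$.

At the minimizer, define $t_i=(z_i-\theta_i)/\delta$ and $w_i=\psi_i(t_i)$. The scheme uses these weights for $v=v(y)$, and zero weights outside $I$. The optimality conditions are

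$$
w-\mu\perp\mathcal F,\qquad B^T(w-\mu)=-\tau^2\xi . \tag{8}
$$

Thus $w$ is a probability vector that reproduces the mean of every vector in $\mathcal E$. This proves the bound on $|\hat h-\tilde h|$. Since $\psi_i(t)\ge t-1$, we also have $t_i\le2$.

*Step 2: sparsity.* If $i\notin P$ and $w_i>0$, then

$$
0<z_i-\theta_i\le1/R. \tag{9}
$$

We choose $\theta$ so that (9) holds for fewer than $2D$ indices, simultaneously for all $(a,v,\xi)$.

Each $z_i$ is a polynomial of degree at most two in these variables, of which there are at most $D$. Fix a set of $2D$ indices. For each of them, record which of the inequalities $z_i>j/R$, $1\le j\le R$, hold. Multiplying $(a,\xi)$ by a number slightly below one removes all equalities without changing this pattern. By (4), there are at most $(16\mathrm eR)^D$ patterns.

For a given pattern, (9) confines each $\theta_i\in[0,1]$ to an interval of length at most $2/R$. For uniformly random $\theta$, the probability of failure is therefore at most

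$$
\binom{\nu}{2D}(16\mathrm eR)^D\Bigl(\frac2R\Bigr)^{2D}\le\Bigl(\frac{16\mathrm e^3d^2}{R}\Bigr)^D<1,
$$

where we used $\nu\le dD$. Fix a successful $\theta$. Then $w$ always has at most $2D+\ell$ nonzero entries.

The weights and their derivatives are determined by the $m$ interpolation elements. Since $w_i\ge0$, we have $\nabla w_i=0$ wherever $w_i=0$. Hence $\hat h$ and $\nabla\hat h$ require at most $m+2D+\ell\le3D$ evaluations.

*Step 3: size of $\xi$.* We have $-w_it_i\le1$ for $i\in P$, and $-w_it_i\le0$ otherwise. By (8),

$$
\tau^2\|\xi\|^2=(\mu-w)^Tz=(\mu-w)^T\theta+\delta(\mu-w)^Tt\le1+\delta(\ell+3)\le2 .
$$

Consequently, $\|\xi\|\le\sqrt2/\tau$ and $\|B^T(w-\mu)\|\le\sqrt2\,\tau$.

*Step 4: derivative of the weights.* The Hessian bound and $\|\mathcal I_V\|_\infty\le m$ imply that the rows of $\dot B$ have norm at most $m$. Differentiating (8) gives

$$
\dot w\perp\mathcal F,\qquad B^T\dot w=-\tau^2\dot\xi-\dot B^T(w-\mu).
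$$

Since $\dot w_i=\psi_i'(t_i)\dot z_i/\delta$ and $0\le\psi_i'\le1$, we obtain

$$
\begin{aligned}
\delta\|\dot w\|^2\le\dot w^T\dot z&=-\tau^2\|\dot\xi\|^2-(w-\mu)^T\dot B\dot\xi+\dot w^T\dot B\xi\\
&\le-\tau^2\|\dot\xi\|^2+2m\|\dot\xi\|+\frac{\sqrt2\,m}{\tau}\|\dot w\|_1\le\frac{m^2}{\tau^2}+\frac{\sqrt2\,m}{\tau}\|\dot w\|_1 .
\end{aligned}
$$

By sparsity, $\|\dot w\|_1^2\le3D\|\dot w\|^2$. Hence $X=\tau\|\dot w\|_1/m$ satisfies $X^2\le2400D^3(1+\sqrt2X)$, which gives $X\le3500D^3$. Using $\dot w\perp\mathcal F$, we conclude that

$$
|\dot w^T\phi_I|\le\|\dot w\|_1\,\varepsilon_E\le3500D^4\varepsilon_E/\tau. \tag{10}
$$

Finally,

$$
\tfrac1n(\nabla\hat h-\nabla\tilde h)=A(f)_I^Tw-\tfrac1nA(f)^T\mathbf 1+\sum_{i\in I}\phi_i\nabla w_i .
$$

By (2), replacing $f$ by $v$ changes each of the first two terms by at most $(m+1)\varepsilon_V$. By (6), their difference then becomes $B^T(w-\mu)$. Step 3 and (10) yield (5). ∎

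For fixed $b$ and $k,\ell=O(m)$, the cost has the optimal order by Remark 3.3. Moreover, suppose that $M$ is positive definite and the elements are bounded below. Then the nonnegativity of the weights makes $\hat H$ coercive, so all hyper-reduced solutions exist for all times and remain bounded.

### 4.2. A scheme with linear error growth

The last term in (5) can grow at a rate of order $1/\tau$ as $y$ moves away from the data. For an a priori estimate of trajectories, we need a rate independent of $\tau$. We obtain it by letting the regularization parameter depend on the state. This requires sample sets that are nested with respect to that parameter.

Fix integers $\kappa\ge2$ and $p\ge1$ with $\kappa^p\ge d$.

**Lemma 4.2.** *Let $\mathcal B$ be a linear space of $\nu\times d$ matrices, with $\dim\mathcal B\le m$ and $\nu\le dm+1$. Put $\Gamma=(9d\nu)^p$. There is a diagonal matrix $S=\operatorname{diag}(s_i)$ with entries in $[0,1]$, depending smoothly on $(B,\lambda)\in\mathcal B\times(0,\infty)$, such that*

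*(a) each $s_i$ is nonincreasing in $\lambda$, and at most $m+1+\frac{16}3p\kappa(m+d)\ln(44d)$ entries are nonzero;*

*(b) $B^TB\preceq\Gamma G$, where $G=B^TS^2B+\lambda I_d$;*

*(c) $|\dot s_i|\le32\sqrt{s_i}\,\bigl(\|\dot B\|/\sqrt\lambda+|\dot\lambda|/\lambda\bigr)$ for every variation $(\dot B,\dot\lambda)$.*

*Proof.* Denote the rows of $B$ by $b_i^T$, and consider the sets

$$
T(B,\xi)=\{i:|b_i^T\xi|>1\},\qquad B\in\mathcal B,\quad \xi\in\mathbb R^d .
$$

They are determined by the signs of $\nu\le d(m+d)$ polynomials of degree at most four in at most $m+d$ variables. Equalities can be removed by shrinking $\xi$ slightly. By (4), there are at most $(44d)^{m+d}$ such sets.

Put $t=\kappa(m+d)\ln(44d)$ and $P_0=\{1,\dots,\nu\}$. A uniformly random subset of $P_j$ of size $\lceil|P_j|/\kappa\rceil$ misses a given subset of size at least $t$ with probability less than $\mathrm e^{-t/\kappa}$. Hence there are sets $P_0\supset P_1\supset\dots\supset P_p$ with $|P_p|\le m+1$ such that, for all $B$ and $\xi$,

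$$
T(B,\xi)\cap P_{j+1}=\emptyset\quad\Longrightarrow\quad|T(B,\xi)\cap P_j|<t. \tag{11}
$$

Let $G_j=B_{P_j}^TB_{P_j}+\lambda I_d$. Take a smooth function $\psi$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$, with $0\le\psi'\le2$. Set $s_i=1$ for $i\in P_p$, and

$$
\alpha_i=b_i^TG_{j+1}^{-1}b_i,\qquad s_i=\psi\Bigl(\frac{\alpha_i}{4d}\Bigr)^2\qquad\text{for }i\in P_j\setminus P_{j+1}.
$$

(a) Monotonicity in $\lambda$ is immediate. For the count, fix $B$, $\lambda$ and $j$. Let $\xi=d^{-1/2}G_{j+1}^{-1/2}\omega$, where $\omega$ has independent uniformly random signs as entries. Then $\xi^TG_{j+1}\xi=1$, so $T(B,\xi)$ misses $P_{j+1}$.

If $i\in P_j\setminus P_{j+1}$ and $s_i>0$, then $Y=(b_i^T\xi)^2$ satisfies $\mathbb EY=\alpha_i/d>4$ and $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y>1)\ge3/16$. Taking expectations in (11), we see that there are at most $16t/3$ such indices. Summation over $j$ proves (a).

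(b) If $i\in P_j\setminus P_{j+1}$ and $s_i<1$, then $\alpha_i<8d$, and hence $b_ib_i^T\preceq8d\,G_{j+1}$. It follows that $G_j\preceq G+(1+8d\nu)G_{j+1}$. Since $G_p\preceq G$, induction gives $G_0\preceq(9d\nu)^pG$.

(c) Let $x=G_{j+1}^{-1}b_i$. Both $\lambda\|x\|^2$ and $\|B_{P_{j+1}}x\|^2$ are at most $\alpha_i$, and

$$
\dot\alpha_i=2\dot b_i^Tx-2(\dot B_{P_{j+1}}x)^TB_{P_{j+1}}x-\dot\lambda\|x\|^2 .
$$

For $\alpha_i\ge1$, this gives $|\dot\alpha_i|\le4\alpha_i(\|\dot B\|/\sqrt\lambda+|\dot\lambda|/\lambda)$. Since $\dot s_i=0$ unless $4d\le\alpha_i\le8d$, the chain rule proves (c). ∎

Now let $r:\mathbb R^d\to\mathbb R^\nu$ and $B:\mathbb R^d\to\mathcal B$ be smooth. With $S=S(B(y),\lambda)$, define

$$
Q(y,\lambda)=\min_{\xi\in\mathbb R^d}\Bigl\{\frac1\lambda\|S(r-B\xi)\|^2+\|\xi\|^2\Bigr\}.
$$

The minimizer is $G^{-1}B^TS^2r$. The function $Q$ is smooth, and it is nonincreasing in $\lambda$ by Lemma 4.2(a). Therefore, the equation

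$$
\lambda=\tau^2+Q(y,\lambda) \tag{12}
$$

has a unique solution $\lambda(y)\ge\tau^2$, which is smooth by the implicit function theorem. Let $\xi(y)$ be the corresponding minimizer, and put $z(y)=B(y)\xi(y)$.

**Lemma 4.3.** *The inequality $\|z\|\le\sqrt\Gamma\,\|r\|$ holds everywhere. Suppose that, at a state $y$, we have $\|\dot B\|\le1$ in all unit directions and*

$$
\|\mathrm Dr-B\|\le\rho,\qquad \|r-B\zeta\|\le\rho^2,\qquad\|\zeta\|\le\rho \tag{13}
$$

*for some $\rho\ge\tau$ and $\zeta\in\mathbb R^d$. Then $\|\mathrm Dz-B\|\le9000\,\Gamma^{5/4}\rho$ at $y$.*

*Proof.* Put $\eta=\sqrt\lambda$ and $e=r-B\xi$. By Lemma 4.2(b),

$$
\|BG^{-1/2}\|\le\sqrt\Gamma,\qquad\|BG^{-1}B^T\|\le\Gamma,\qquad\|BG^{-1}\|\le\sqrt\Gamma/\eta. \tag{14}
$$

The bound on $\|z\|$ follows from (14) and $\|G^{-1/2}B^TS\|\le1$.

If $\lambda\ge\rho^2$, then the trial vector $\zeta$ gives $Q\le2\rho^2$. By (12), we thus have $\lambda\le3\rho^2$ in all cases. Also, $Q\le\lambda$. Together with the normal equation, this yields

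$$
\eta\le2\rho,\qquad\|Se\|\le\lambda,\qquad\|\xi\|\le\eta,\qquad B^TS^2e=\lambda\xi. \tag{15}
$$

Expanding the quadratic objective about its minimizer gives

$$
(\zeta-\xi)^TG(\zeta-\xi)\le\|S(r-B\zeta)\|^2+\lambda\|\zeta\|^2\le4\rho^4 .
$$

Hence $\|e\|\le\|r-B\zeta\|+\|B(\zeta-\xi)\|\le3\sqrt\Gamma\rho^2$.

Next, we estimate $\dot\lambda$. Write $\dot r=B\dot y+g$ with $\|g\|\le\rho$, and let $s_i'$ be the derivative of $s_i$ at fixed $\lambda$. Since $\xi$ is a minimizer, (15) gives

$$
\partial_yQ\,\dot y=2\xi^T\dot y+\frac2\lambda e^TS^2(g-\dot B\xi)+\frac2\lambda\sum_is_is_i'e_i^2 .
$$

The first two terms together have modulus at most $4\eta+2\rho\le10\rho$. By Lemma 4.2(c) and Hölder's inequality, the last term has modulus at most

$$
\frac{64}{\eta^3}\sum_i|s_ie_i|^{3/2}|e_i|^{1/2}\le\frac{64}{\eta^3}\|Se\|^{3/2}\|e\|^{1/2}\le111\,\Gamma^{1/4}\rho .
$$

Since $\partial_\lambda Q\le0$, differentiation of (12) yields $|\dot\lambda|\le121\,\Gamma^{1/4}\rho$.

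Finally, total differentiation of the normal equation gives $G(\dot\xi-\dot y)=B^Ta_1+a_2$, where

$$
a_1=S^2(g-\dot B\xi)+2\dot SSe,\qquad a_2=\dot B^TS^2e-\dot\lambda\xi-\lambda\dot y .
$$

By (15) and Lemma 4.2(c),

$$
\|a_1\|\le\rho+65\eta+64|\dot\lambda|,\qquad \|a_2\|\le\eta(2\eta+|\dot\lambda|).
$$

We have $\dot z-B\dot y=\dot B\xi+B(\dot\xi-\dot y)$. Therefore, (14) implies

$$
\|\dot z-B\dot y\|\le\Gamma\bigl(\rho+68\eta+65|\dot\lambda|\bigr)\le9000\,\Gamma^{5/4}\rho. \qquad ∎
$$

We apply these lemmas to the interpolation residual of the energies. Let $\mathcal R=I_n-\mathcal I_E$. By Carathéodory's theorem, there are a set $I$ of $\nu\le dm+1$ indices and a probability vector $\mu\in\mathbb R^I$ with

$$
(\mathcal RA(v))_I^T\mu=\tfrac1n(\mathcal RA(v))^T\mathbf 1\qquad(v\in\mathcal V). \tag{16}
$$

Set $\beta=2\sqrt\nu\,(m+1)(\ell+1)$, and take $S$ from Lemma 4.2 for $\mathcal B=\{(\mathcal RA(v))_I:v\in\mathcal V\}$. The resulting scheme is summarized in Algorithm 1.

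---

**Algorithm 1.** Hyper-reduced Hamiltonian with linear error growth (normalized to $u=L=1$)

*Input:* a state $y\in\mathbb R^d$. *Output:* $\hat h(y)$.

1. Evaluate the interpolation elements of $\mathcal I_V$ and $\mathcal I_E$, and form $B=\beta^{-1}(\mathcal RA(v(y)))_I$.
2. Evaluate the elements $i\in I$ with $s_i(B,\tau^2)>0$. This gives the corresponding entries of $r=\beta^{-1}(\mathcal R\phi(y))_I$.
3. Solve the scalar equation (12), and compute $z=BG^{-1}B^TS^2r$.
4. Return $\hat h(y)=\mathbf 1^T\mathcal I_E\phi(y)+n\beta\,\mu^Tz$.

---

**Theorem 4.4.** *Let $\kappa\ge2$ and $p\ge1$ be integers with $\kappa^p\ge2k$, and put $K=(\ell+1)(54k^2m)^{2p+3}$. For all $L,\tau>0$, Algorithm 1 defines a Hamiltonian scheme of cost at most*

$$
\ell+6p\kappa(m+2k)\ln(88k).
$$

*The function $\hat h$ is smooth, and $|\hat h(y)-\tilde h(y)|\le nK\varepsilon_E(y)$ for all $y$. Let $y$ and $y'$ be states such that $\|\nabla^2h_i\|\le L$ on the segment from $U_iy$ to $U_iy'$ for all $i$. Then*

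$$
\|\nabla\hat h(y)-\nabla\tilde h(y)\|\le nuK\Bigl(\tau+\varepsilon_V(y')+\sqrt{L\varepsilon_E(y')}+Lu\|y-y'\|\Bigr). \tag{17}
$$

*Proof.* Smoothness follows from that of $z$. If $s_i(B,\tau^2)=0$, then $s_i$ and its first derivatives vanish for all $\lambda\ge\tau^2$. The entry $r_i$ is then needed neither for $z$ nor for $\mathrm Dz$. Adding the $m+\ell$ interpolation elements to the count in Lemma 4.2(a) gives the stated cost.

We have $\hat h-\tilde h=n\beta\mu^Tz-\mathbf 1^T\mathcal R\phi$. By Lemma 4.3, its modulus is at most $n(\ell+1)(1+\sqrt{\nu\Gamma})\varepsilon_E(y)\le nK\varepsilon_E(y)$.

Let $\rho$ be the expression in parentheses in (17), and let $\zeta=y-y'$. The Hessian bound gives $\varepsilon_V(y)\le\rho$ and $\|\dot v\|_\infty\le m$. By (2) and the choice of $\beta$, we obtain $\|\dot B\|\le1$ and $\|\mathrm Dr-B\|\le\rho$. Taylor's formula gives

$$
\|\phi(y)-A(f(y))\zeta-\phi(y')\|_\infty\le\tfrac12\|\zeta\|^2 .
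$$

Applying $\mathcal R$ and using (2) again, we find

$$
\|r-B\zeta\|\le\frac{\varepsilon_E(y')+\frac12\|\zeta\|^2+(m+1)\varepsilon_V(y)\|\zeta\|}{2(m+1)}\le\rho^2 .
$$

Thus (13) holds. By (16),

$$
\nabla\hat h-\nabla\tilde h=n\beta(\mathrm Dz-B)^T\mu-(\mathcal RA(f-v))^T\mathbf 1 .
$$

Lemma 4.3 bounds the norm of the right-hand side by $n\bigl(9000\beta\Gamma^{5/4}+(m+1)(\ell+1)\bigr)\rho$. This is at most $nK\rho$, since $\nu\le3km$ and $\Gamma\le(54k^2m)^p$. ∎

For $\kappa=2$ and $p=\lceil\log_2(2k)\rceil$, the cost is $\ell+O((k+m)\ln^2(2k))$ and $K$ is quasi-polynomial. For fixed $p$ and $\kappa=\lceil(2k)^{1/p}\rceil$, the cost is $\ell+O(k^{1/p}(k+m)\ln(2k))$ and $K$ is polynomial. Neither the cost bound nor $K$ depends on $n$ or $\tau$.

## 5. Applications

### 5.1. Error of trajectories

The following estimate involves the residuals only along the solution of the exact reduced model.

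**Corollary 5.1.** *Assume that $\|\nabla^2h_i\|\le L$ everywhere, and let $y$ solve (1) on $[0,T]$. For the scheme of Theorem 4.4, the solution of $\dot{\hat y}=J_{2k}\nabla\hat H(\hat y)$ with $\hat y(0)=y(0)$ exists on $[0,T]$. With $\omega=\|U^TMU\|+(K+1)nu^2L$, it satisfies*

$$
\|\hat y(t)-y(t)\|\le nuK\int_0^t\mathrm e^{\omega(t-s)}\Bigl(\tau+\varepsilon_V(y(s))+\sqrt{L\varepsilon_E(y(s))}\Bigr)\mathrm ds .
$$

*Proof.* The gradient $\nabla\tilde H$ has Lipschitz constant at most $\|U^TMU\|+nu^2L$. Apply (17) to the pair $\hat y(t)$, $y(t)$ and use Gronwall's inequality. The resulting bound also excludes blow-up. ∎

Since $\hat H$ is conserved, the error in the original energy contains no integral over time:

$$
|\tilde H(\hat y(t))-\tilde H(\hat y(0))|\le nK\bigl(\varepsilon_E(\hat y(t))+\varepsilon_E(\hat y(0))\bigr).
$$

For the scheme of Theorem 4.1, this inequality holds with $K$ replaced by $2$.

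### 5.2. Rapidly decaying residuals

When the snapshots are highly compressible, the square root of the energy residual costs only a constant factor in the number of evaluations.

**Corollary 5.2.** *Let $\mathcal M$ be a set of states at which the element Hessians are bounded by $L$. Let $C,a,\alpha>0$. Suppose that for every $j\ge1$ there are spaces $\mathcal V$ and $\mathcal E$ of dimension at most $j$ with $\varepsilon_V,\varepsilon_E\le C\exp(-aj^\alpha)$ on $\mathcal M$. Then, for $0<\varepsilon<1/2$, some Hamiltonian scheme has gradient error at most $nu\varepsilon$ on $\mathcal M$ and cost*

$$
O\bigl(k+\ln^{1/\alpha}(1/\varepsilon)\bigr).
$$

*The implied constant depends only on $C$, $a$, $\alpha$ and $L$.*

*Proof.* For $j\ge k$, we have $D\le5j$. By Theorem 4.1, the error divided by $nu$ is $O(j^2\exp(-aj^\alpha/2))$. It suffices to take $j$ as the sum of $k$ and a sufficiently large multiple of $\ln^{1/\alpha}(1/\varepsilon)$, rounded up. ∎

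The corresponding node count $2km$ for fixed cubature is of the order of the product of these two terms.

### 5.3. Quartic nonlinearity

The gap between the sum and the product persists when the cubature rule is designed with full knowledge of the nonlinearity and of the states.

Let $b=1$, $h_i(x)=x^4/4$ and $n\ge k^2$. Consider the curve of positions

$$
q_i(t)=\sum_{j=0}^{k-1}a_{ij}t^j,\qquad t\in[0,1],
$$

with zero momenta. Let $U=\operatorname{diag}(X,X)$, where the columns of $X$ form an orthonormal basis of the range of $(a_{ij})$. The curve then lies in the range of $U$.

**Proposition 5.3.** *For almost all $(a_{ij})$, the following holds. The maximal gradient error on this curve is bounded away from zero over all cubature rules with fewer than $k^2$ fixed nonzero weights. In contrast, Hamiltonian schemes of cost $27k$ attain an arbitrarily small error.*

*Proof.* The forces and energies are polynomials in $t$ of degrees at most $3k-3$ and $4k-4$. Taking the spans of their coefficients gives $\varepsilon_V=\varepsilon_E=0$ on the curve, with $D\le9k$. The second assertion follows from (5), since $\tau$ is arbitrary.

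A fixed rule has the exact gradient on the curve only if $\sum_i(w_i-1)a_{ij}q_i(t)^3=0$ for all $j$ and $t$. Comparing the coefficients of $t^{3l}$ gives

$$
\sum_i(w_i-1)F_{lj}(a_{i0},\dots,a_{i,k-1})=0,\qquad F_{lj}(x)=x_j\sum_{l_1+l_2+l_3=3l}x_{l_1}x_{l_2}x_{l_3},
$$

for $0\le l,j<k$. Assign the weight $j^2$ to the variable $x_j$. By strict convexity, $x_l^3x_j$ is the unique monomial of least weight in $F_{lj}$. These $k^2$ monomials are distinct, so the polynomials $F_{lj}$ are linearly independent.

By Lemma 2.2, an exact rule needs at least $k^2$ nodes for almost all $(a_{ij})$. The gradients of the smaller rules form a finite union of finite-dimensional spaces of functions of $t$. This union is closed and does not contain the exact gradient, which proves the first assertion. ∎

### 5.4. Discussion

First, our cost model counts evaluations only. Both schemes also work with a matrix of $O(km+\ell)$ rows and solve (7) or (12), which we have assumed to be done exactly. The sizes of these problems are bounded independently of $n$, but their solution takes more arithmetic than a fixed cubature rule. A gain in running time can therefore be expected only for expensive elements. The constants have not been optimized, and we report no numerical experiments.

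Second, the lower bounds of Section 3 concern the worst case over the nonlinearities for given bases. They do not exclude an accurate surrogate fitted to one particular nonlinearity.

Third, Theorem 3.1 needs the requirement that the value of $\hat h$ be returned. The Hamiltonian methods of [4, 6, 8, 9] meet this requirement. Without it, the lower bound can be evaded by a rapidly oscillating vector field, as follows.

By Carathéodory's theorem, there are $\nu\le2km+1$ positive weights $w_j$ with sum $n$ and $\sum_jw_jC_j=\sum_{i=1}^nC_i$. Number their elements by $j=1,\dots,\nu$. For $\delta>0$, take smooth staircase functions $\vartheta_j$ with $|\vartheta_j(t)-t|\le\delta$ and $0\le\vartheta_j'\le2\nu$, whose derivatives have disjoint supports. They are obtained by integrating shifted $\delta$-periodic bumps of mean one. Let $T_j$ apply $\vartheta_j$ to each coordinate, and set

$$
\check h(y)=\sum_{j=1}^\nu w_j\bigl[\phi_j(T_jy)+v_j(y)^TU_j(y-T_jy)\bigr].
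$$

Its gradient is

$$
\nabla\check h=A(v)^T\mathbf 1+\sum_jw_j\,\mathrm DT_j\,U_j^T\bigl(f_j(T_jy)-v_j\bigr)+\sum_jw_j(\mathrm Dv_j)^TU_j(y-T_jy).
$$

At most $2k$ of the diagonal matrices $\mathrm DT_j$ are nonzero at any state, so this gradient needs only $m+2k$ evaluations. For Hessians bounded by $L$, its error is $O\bigl(km^2nu(\varepsilon_V+Lu\sqrt k\,\delta)\bigr)$ by (2) and (3). However, the field oscillates on the scale $\delta$, and its Hamiltonian still involves all $\nu$ elements.

## 6. Conclusion

We have determined the sampling cost of exact Hamiltonian structure for deterministic schemes that return the Hamiltonian. If the error is to be controlled by the force residual alone, fixed cubature is optimal and generically needs $\min\{n,2km\}$ evaluations. A loss of accuracy of the kind observed in [1] is therefore unavoidable in the worst case whenever $N_*>m$. With an additional space for the energies, $O(k+m+\ell)$ evaluations suffice. In general, the samples must then depend on the state, and the error must involve the square root of the energy residual.

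It remains open whether a single scheme can combine the linear cost and nonnegative weights of Theorem 4.1 with the linear error growth of Theorem 4.4 and a polynomial constant. We have also not bounded the higher derivatives of $\hat h$, which would be needed for a long-time analysis of symplectic integrators applied to these models.
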